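# Finite-Horizon Folk Theorems for Concave LQG Games with Asymmetric Information and Dependent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon linear quadratic Gaussian (LQG) games in which players repeatedly receive conditionally independent private signals of a hidden state $V$ and observe each other's actions. Earlier work searches for linear perfect Bayesian equilibria (PBE) of these games. We study the set of all PBE.

Assume that each reward is strictly concave in the whole action profile, that the stage game is strictly monotone, and that a generic determinant condition holds. The stage game then has a unique equilibrium. Nevertheless, in all dimensions and for every horizon $T\ge3$, every square-integrable pure behavior in the first $T-2$ periods is a mean-square limit of PBE play. If the state affects best responses, $T-2$ cannot be replaced by $T-1$. As $T$ grows, the smallest total loss of a PBE relative to the team optimum tends to the inefficiency of a single stage.

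That construction punishes false reports with infinite expected losses. For long horizons, finite penalties suffice to track any Lipschitz function of $V$, provided two players have non-proportional action costs. If moreover the state is scalar and interactions are symmetric with no isolated player, the strategies can be affine in the private estimates at every history. Under the same interaction condition and negative definite rewards, the first result extends to a controlled Gauss–Markov state.

## I. Introduction

In LQG control with one controller, nothing is lost by considering only linear strategies. With several controllers this is no longer true [6]. The literature on LQG games with asymmetric information has nevertheless concentrated on linear equilibria, because they can be described by Kalman filters and matrix recursions [3]–[5]. When players observe a common hidden state, each must also forecast the forecasts of the others. See [7] for a recent treatment with a moving state.

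Heydaribeni and Anastasopoulos [1], [2] showed that this hierarchy stops at its second level if the state is static, the signals are conditionally independent and the actions are public. They characterized linear PBE through a backward/forward algorithm and left its solvability open. Their work does not determine which behavior is compatible with equilibrium in this model, or how much strategic play must lose relative to cooperation.

The theory of repeated games suggests that little should be possible. The finite-horizon folk theorem of [8] needs several stage equilibria. With a unique stage equilibrium, cooperation is usually obtained by adding commitment types [9], [10]. The results of [11]–[13] allow private learning of the state, but they concern infinite horizons and finitely many states.

In this paper we show that, in the model of [1], PBE places essentially no restriction on behavior before the last two periods. We assume jointly concave rewards, a strictly monotone stage game and a generic form of interaction. These are conditions (A1) and (A2) of Section II. The results are as follows.

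1. For every $T\ge3$, any square-integrable pure behavior in periods $1,\dots,T-2$ is approximated by PBE (Theorem 2). There is no patience requirement, individual rationality constraint or incentive constraint. The total loss relative to the team optimum can be kept bounded as $T\to\infty$, and we find its exact limit (Corollary 1).
2. If two players have non-proportional action costs, any Lipschitz function of the state is a long-run outcome of PBE with finite penalties (Theorem 3). If also the state is scalar and interactions are symmetric with no isolated player, every action at every history can be affine in the private estimate (Theorem 4).
3. Under that interaction condition and negative definite rewards, Theorem 2 extends to a controlled moving state (Theorem 5).
4. The last period is always constrained, and so is the one before it if the state affects best responses. Theorem 3 fails for independent private types (Theorem 6).

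The main difficulty is to find a credible threat in the last period. Its equilibrium is unique on the path of play, and a threat must deter all types, including arbitrarily extreme ones. Our solution comes from the hierarchy of estimates itself. Suppose that after an unexpected action the others regard all values of the deviator's estimate as equally likely. Passing from one level of the hierarchy to the next is then a Gaussian convolution, and exponentials of suitable complex frequencies survive all levels. They can be added to the linear equilibrium with any amplitude. This gives arbitrarily severe punishments that are sequentially rational (Theorem 1).

Uniform priors are familiar from static coordination games [18], and the delicacy of uniqueness arguments for such games was noted in [19]. To our knowledge, the use of the resulting multiplicity as a punishment is new. The other ingredients adapt known ideas: sending information in the low-order digits of a control [17], scoring a report against a correlated report [14], [15], and placing large penalties on rare events [16].

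The constructions rely on exactly observed actions and on rewards that are unbounded below. They do not cover games such as Cournot competition, where rewards are concave only in a player's own action. Our equilibria are not *structured* in the sense of [1], since they use more of the public history than the public belief.

Section II describes the model and Section III the solution concept. Section IV develops the beliefs and punishments, and Section V constructs the equilibria. Section VI gives the converse results, and Section VII concludes.

### A. Notation

Subscripts denote time, superscripts denote players, and $x_{1:t}=(x_1,\dots,x_t)$. Dropping a player index stacks the vectors of all players. Random vectors are upper case and a prime denotes transposition.

The constants $c,K>0$ may change from line to line. They never depend on signals or actions, and in Theorems 3 and 6 they do not depend on $T$. We fix a Borel bijection $\iota:\mathbb R^n\to[0,1)$ and write $e_1$ for a first coordinate vector.

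## II. Model

There are $N\ge2$ players and $T$ periods. The state is $V\sim N(0,\Sigma)$ in $\mathbb R^n$. In period $t$, player $i$ privately observes
$$x^i_t=v+w^i_t,\qquad W^i_t\sim N(0,Q^i).$$
The state and all noises are independent, and $\Sigma,Q^i\succ0$. The players then simultaneously choose public actions $a^i_t\in\mathbb R^m$. Thus player $i$ acts on the history $h^i_t=(x^i_{1:t},a_{1:t-1})$. She maximizes the expected sum of the rewards
$$R^i(v,a_t)=-a_t'P^ia_t+2a_t'C^iv+v'D^iv,$$
where $P^i$ is symmetric. Rewards are not observed during play. This is the model of [1].

Let $H$ and $G$ be the matrices whose $i$th block rows are the $i$th block rows of $P^i$ and $C^i$, respectively. Denote their blocks by $H_{ij}$ and $G_i$. Each result will use some of the following conditions.

- **(A1)** $P^i\succ0$ for every $i$, and $H+H'\succ0$.
- **(A2)** $\det H\ne\prod_i\det H_{ii}$.
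- **(A3)** $H$ is symmetric, and for every $i$ there is $j\ne i$ with $H_{ij}\ne0$.
- **(A4)** $P^1$ and $P^2$ are not proportional.

Under (A1), condition (A3) implies (A2), by the equality case of Fischer's determinant inequality. All four conditions hold, for example, in the two-player coordination game $R^i=-|a^i-G_iv|^2-\rho|a^1-a^2|^2$ with any $\rho>0$.

Under (A1), the stage game with known $v$ has the unique equilibrium $a=Fv$, where $F=H^{-1}G$ has block rows $F_i$. If $v$ were public, backward induction would force this profile in every period. Condition (A1) also gives
$$-K(|a|^2+|v|^2)\le R^i(v,a)\le K|v|^2-c|a|^2. \tag{1}$$

## III. Solution Concept

As in [1], a PBE consists of Borel strategies and beliefs that satisfy Bayesian updating and sequential rationality. Call an action of player $j$ *possible* at a public history if her strategy produces it there for some signals, and *impossible* otherwise.

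Bayesian updating is required after every history, on or off the path of play, whenever the other players take possible actions. A player's own action does not change her belief. Sequential rationality requires that, at every $h^i_t$, the equilibrium strategy maximizes
$$\mathbb E\Big[\sum_{l=t}^TR^i(V,A_l)\,\Big|\,h^i_t\Big].$$
We also require this maximum to be finite. A deviation may have value $-\infty$. Since the horizon is finite and rewards are at most $K|V|^2$, backward induction shows that it suffices to check deviations in a single period.

In all our equilibria, each player's belief is a Gaussian probability measure at every history. An impossible action of a single player is treated as evidence about her own signals only. We impose no further refinement after simultaneous deviations.

## IV. Beliefs and Punishments

### A. Belief Evolution

In our equilibria, every action before period $T$ is either *silent*, meaning that it depends only on the public history, or a *report*, which discloses the player's statistic $z^i_t$ defined next.

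At time $t$, let $s^i<t$ be the last period in which player $i$ reported. Let $\sigma^i$ be the value of $x^i_1+\dots+x^i_{s^i}$ implied by her reports. Both are zero if she has not reported. Define
$$k^i_t=t-s^i,\qquad z^i_t=\frac1{k^i_t}\Big(\sum_{l\le t}x^i_l-\sigma^i\Big).$$
A report $r$ is the claim that $z^i_t=r$. It replaces $(s^i,\sigma^i)$ by $(t,\sigma^i+k^i_tr)$. Equilibrium reports are always truthful. Note that a truthful report cancels any earlier false ones.

Under *normal beliefs*, each player conditions on her own true signals and on the sums claimed by the others. With $\Lambda^i=(Q^i)^{-1}$, define the public quantities
$$\Pi=\Sigma^{-1}+\sum_js^j\Lambda^j,\quad \bar v=\Pi^{-1}\sum_j\Lambda^j\sigma^j,\quad \Pi^i_t=\Pi+k^i_t\Lambda^i,\quad E^i_t=k^i_t(\Pi^i_t)^{-1}\Lambda^i,$$
and the private estimate $\hat v^i_t=\bar v+E^i_t(z^i_t-\bar v)$. The matrix $E^i_t$ is invertible.

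**Lemma 1.** *Under normal beliefs, whatever her own past actions, player $i$ believes that $V\sim N(\hat v^i_t,(\Pi^i_t)^{-1})$. She also believes that, given $V$, the vectors $Z^j_t$, $j\ne i$, are independent with laws $N(V,Q^j/k^j_t)$.*

*Proof.* As a function of $v$, the likelihood of her own signals depends only on their sum $\sigma^i+k^i_tz^i_t$. The likelihood of the claims of player $j$ depends only on $(s^j,\sigma^j)$. Given $V$, the later signals of $j$ are independent of all of these. Multiplying the likelihoods by the prior gives the result. ∎

In particular, a player who has lied holds the same belief about $V$ and the others as an honest player with the same $z^i_t$. Also $\mathbb E[\hat V^j_t|h^i_t]=\bar v+E^j_t(\hat v^i_t-\bar v)$ for $j\ne i$, which is the collapse of the hierarchy found in [1].

### B. The Last Period from Player $i$'s Perspective

Suppose that the last actions have finite conditional second moments. By concavity, they are sequentially rational exactly when
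$$\mathbb E\Big[\sum_jH_{ij}A^j_T-G_iV\,\Big|\,h^i_T\Big]=0\quad\text{for all }i\text{ and }h^i_T. \tag{2}$$
The next lemma uses the standard monotonicity argument; see [20].

**Lemma 2.** *Under (A1) and normal beliefs, (2) is solved by $a^i_T=F_i\bar v+L^i(\hat v^i_T-\bar v)$, where $L$ is the unique solution of*
$$H_{ii}L^i+\sum_{j\ne i}H_{ij}L^jE^j_T=G_i,\qquad i=1,\dots,N. \tag{3}$$

*Proof.* By Lemma 1, (3) implies (2). The system is square, so it remains to show that its kernel is trivial. Let $L$ solve the homogeneous system. Draw $V\sim N(\bar v,\Pi^{-1})$, draw all $Z^j_T$ as in Lemma 1, and put $U^i=L^i(\hat V^i_T-\bar v)$. Then $\mathbb E[(HU)^i|Z^i_T]=0$ for every $i$, so $\mathbb E[U'HU]=0$. By (A1), $U=0$. Each $\hat V^i_T$ is nondegenerate, so $L=0$. ∎

### C. Diffuse Beliefs

Suppose that beliefs are normal in period $\tau\le T-1$ and that player $i$ alone takes an impossible action. Record any reports made by the others in that period, and none for her. Write $\tau+$ for the end of the period, and let $p$ be the public density of her estimate $\hat v^i_{\tau+}$ at that moment.

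Under *diffuse beliefs*, the others assign to her action the likelihood $1/p(\hat v^i_{\tau+})$. All later actions are regarded as uninformative.

The public joint density of her estimate and the state is $p(\hat v)$ times a centered Gaussian density in $v-\hat v$. The likelihood removes the first factor. Hence the others reason as if $V$ had a flat prior and her estimate were an unbiased signal of $V$ with precision $\Pi^i_{\tau+}$. Her later estimates are precision-weighted averages of this estimate and her new signals. For $t>\tau$, put
$$(y^i_t,\Omega^i_t)=(\hat v^i_t,(\Pi^i_t)^{-1}),\qquad (y^j_t,\Omega^j_t)=(z^j_t,Q^j/k^j_t)\quad(j\ne i).$$
Then every player $j$ believes that
$$V\sim N(y^j_t,\Omega^j_t),\qquad Y^k_T\mid V\sim N(V,\Omega^k_T)\ \text{ independently for }k\ne j. \tag{4}$$
For the deviator this is her unchanged belief, and it holds at time $\tau+$ as well.

The common measure behind (4) is improper, but each player's belief is proper. By monotone convergence, it is the limit as $\epsilon\to0$ of the Bayesian posteriors obtained when type $\hat v$ trembles with probability $\min\{1,\epsilon/p(\hat v)\}$.

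We will use the following consequence of Hadamard's factorization theorem.

**(H)** *A nonconstant entire function of finite order that tends to a nonzero finite limit along a ray has infinitely many zeros.*

Indeed, otherwise it equals $p_1e^{p_2}$ for polynomials $p_1,p_2$. Convergence of its modulus forces $p_1$ to be constant and $\operatorname{Re}p_2$ to be constant on the ray. Convergence of its argument then forces $p_2$ to be constant.

**Lemma 3.** *Assume (A1), (A2) and diffuse beliefs. There are functions $\phi^j:\mathbb R^n\to\mathbb R^m$ such that, for every real $\alpha$,*
$$a^j_T=F_jy^j_T+\alpha\phi^j(y^j_T) \tag{5}$$
*solves (2). Moreover, there is a function $\Gamma(y)\ge c(1+|y|^2)$ such that*
$$c\,\Gamma(y^j_t)\le\mathbb E\Big[\sum_k|\phi^k(Y^k_T)|^2\,\Big|\,h^j_t\Big]\le K\,\Gamma(y^j_t) \tag{6}$$
*for every $j$ and $t>\tau$, and also for the deviator at time $\tau+$.*

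*Proof.* By (4), given $h^j_T$ we have $Y^k_T\sim N(y^j_T,\Omega^j_T+\Omega^k_T)$ for $k\ne j$. Since $HF=G$, the profile (5) with $\alpha=0$ solves (2).

Fix a coordinate vector $e\in\mathbb R^n$ and put $\omega_j=e'\Omega^j_Te/2>0$. For $\zeta\in\mathbb C$, let $H(\zeta)$ have diagonal blocks $H_{jj}$ and off-diagonal blocks $H_{jk}\exp(\zeta(\omega_j+\omega_k))$. Suppose that $H(\zeta)b=0$ and $\lambda=\pm\sqrt\zeta\,e$. The formula for the Gaussian moment generating function shows that the functions $b^j\exp(\lambda'y^j_T)$ solve the homogeneous version of (2).

The function $\det H(\zeta)$ is a finite real combination of exponentials with real exponents. It tends to $\prod_j\det H_{jj}\ne0$ as $\zeta\to-\infty$. By (A2), it takes a different value at $0$. Hence, by (H), it has infinitely many zeros. Only finitely many are real, because one term dominates at each end of the real line.

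Choose a nonreal zero $\zeta$ and a kernel vector $b\ne0$. Both the real and imaginary parts of $\sqrt\zeta$ are nonzero. Take the exponents $\pm\sqrt\zeta\,e$ with vector $b$, and their conjugates with vector $\bar b$. Doing this for every coordinate vector gives a set $\mathcal L$ of $4n$ distinct exponents, with vectors $b_\lambda$. Define
$$\phi^j(y)=\sum_{\lambda\in\mathcal L}b^j_\lambda\exp(\lambda'y),\qquad \Gamma(y)=\sum_{\lambda\in\mathcal L}|\exp(\lambda'y)|^2.$$
The functions $\phi^j$ are real, and (5) solves (2). The function $\Gamma$ is a sum of nonconstant hyperbolic cosines covering every coordinate, so $\Gamma(y)\ge c(1+|y|^2)$.

It remains to prove (6). Given $h^j_t$, write $Y^k_T=y^j_t+\xi^k$. The law of $(\xi^k)_k$ is Gaussian and does not depend on the history, and $\xi^k$ is nondegenerate for $k\ne j$. Then
$$(\phi^k(Y^k_T))_k=\sum_{\lambda}\exp(\lambda'y^j_t)\,\Xi_\lambda,\qquad \Xi_\lambda=(b^k_\lambda\exp(\lambda'\xi^k))_k .$$
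The random vectors $\Xi_\lambda$ are linearly independent in $L^2$. To see this, suppose $\sum_\lambda c_\lambda\Xi_\lambda=0$. Distinct exponentials are linearly independent, so $c_\lambda b^k_\lambda=0$ for all $\lambda$ and all $k\ne j$. Since $H_{jj}$ is invertible, no $b_\lambda$ is supported on block $j$ alone. Therefore every $c_\lambda$ is zero. The Gram matrix of the $\Xi_\lambda$ is thus positive definite, which gives (6). ∎

These equilibria punish all types of the deviator at once.

**Theorem 1.** *Assume (A1) and (A2). Suppose that beliefs are normal in period $\tau\le T-1$ and that player $i$ alone takes an impossible action. For every $M>0$ there is a pure continuation, sequentially rational under diffuse beliefs and Borel in $M$, such that*
$$\mathbb E\Big[\sum_{t=\tau}^TR^i(V,A_t)\,\Big|\,h^i_\tau\Big]\le-M(1+|\hat v^i_\tau|^2)$$
*for all values of her signals and of her action in period $\tau$.*

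*Proof.* Let $\alpha_l=\alpha\theta^{l-\tau}$, with $\alpha,\theta\ge1$ to be chosen. Prescribe the action $0$ to everyone in periods $\tau+1,\dots,T-1$. In period $T$, prescribe (5) with amplitude $\alpha_l$. Here $l$ is the last of those periods in which someone played a nonzero action, and $l=\tau$ if there is none.

Consider player $j$ in a period $t$ with $\tau<t<T$, and let $\alpha_l$, $l<t$, be the current amplitude. By (1) and (6), complying gives her at least $-K\alpha_l^2\Gamma(y^j_t)$. Using also $|a+b|^2\ge|b|^2/2-|a|^2$, any nonzero action gives her at most $(K-c\alpha_t^2)\Gamma(y^j_t)$. Both values are finite. If $c\theta^2\ge2K$, complying is optimal. Period $T$ is covered by Lemma 3.

In the same way, given her information at time $\tau+$, the deviator expects at most $(K-c\alpha^2)\Gamma(\hat v^i_{\tau+})$ from periods $\tau,\dots,T$. Choose $\alpha$ continuously in $M$ so that this is at most $-M(1+|\hat v^i_{\tau+}|^2)$. Since $\mathbb E[\hat V^i_{\tau+}|h^i_\tau]=\hat v^i_\tau$, Jensen's inequality completes the proof. ∎

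Consequently, impossible actions in period $\tau$ can be deterred whenever
$$\text{complying gives player }i\text{ at least }-M(1+|\hat v^i_\tau|^2), \tag{7}$$
where $M$ is any finite Borel function of the public history.

## V. Constructing PBE

Unless stated otherwise, simultaneous impossible actions by several players are recorded as possible ones and play continues. The recorded action is the prescribed one for a silent player, and the report $0$ for a reporting player.

### A. Arbitrary Behavior at a Fixed Horizon

A *target* is a family of square-integrable Borel functions
$$g^i_t(x_{1:t-1},x^i_t)\quad(t\le T-2),\qquad g^i_{T-1}(x_{1:T-2}),$$
with values in $\mathbb R^m$. A target may use the past signals of all players. In particular, the first $T-2$ periods of any pure strategy profile with square-integrable actions are part of a target.

**Theorem 2.** *Assume (A1) and (A2), and let $T\ge3$. For every target $g$ and every $\epsilon>0$, there is a pure PBE such that*
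$$\sum_{t=1}^{T-1}\mathbb E|A_t-g_t|^2\le\epsilon .$$
*On its path, the signals $x_{1:T-2}$ are disclosed with a one-period delay, and the last actions are those of Lemma 2.*

*Proof.* By truncation we may assume that $g$ is bounded. Fix $\eta>0$.

*Strategies.* In each period $t\le T-2$, every player reports. Player $i$ reports $r$ by playing
$$a^i_t=\eta\lfloor g^i_t(r_{1:t-1},r)/\eta\rfloor+\eta\,\iota(r)\,e_1, \tag{8}$$
where the floor is taken coordinatewise. From any action, possible or not, the others decode a report $r^i_t$ by applying $\iota^{-1}$ to the fractional part of the first coordinate of $a^i_t/\eta$. Beliefs in these periods are normal and use the decoded reports.

Let $p_t$ be the Gaussian density of $X_t$ given $X_{1:t-1}=r_{1:t-1}$. Let $q$ be the product of $n$ standard Cauchy densities. Put
$$b_t=\begin{cases}\prod_jq(r^j_t)\big/p_t(r_t)&\text{if all actions in period }t\text{ are possible},\\[2pt] 1/p_t(r_t)&\text{otherwise.}\end{cases}$$
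In period $T-1$, prescribe the silent profile
$$a_{T-1}=g_{T-1}(r_{1:T-2})+\eta\,(b_1+\dots+b_{T-2})^{1/2}\,e_1 . \tag{9}$$
In period $T$, use Lemma 2.

*The last two periods.* The profile (9) is public and the last actions are affine. Hence (7) holds in period $T-1$, and we deter deviations there by Theorem 1.

*Periods $t\le T-2$.* Consider any history of player $i$, and write $z=z^i_t$. By Lemma 1, she assigns to the others' reports $y$ the conditional density $p_t(y|z)$. This density is Gaussian. Its covariance does not depend on $z$, and its mean is an injective affine function of $z$. Let $p^i_t$ be the marginal of $p_t$ for player $i$. If she plays (8) with report $r$, then
$$\mathbb E[b_t|h^i_t]=\frac{q(r)}{p^i_t(r)}\int\prod_{j\ne i}q(y^j)\,\frac{p_t(y|z)}{p_t(y|r)}\,dy . \tag{10}$$

If $r\ne z$, the ratio in the integral is the exponential of a nonconstant affine function of $y$. The integral is then infinite. If she takes an impossible action, the factors $q$ are absent, and the integral is infinite for every $r$. In both cases $\mathbb E[|A_{T-1}|^2|h^i_t]=\infty$, so by (1) her expected reward is $-\infty$.

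If $r=z$, then (10) equals $q(z)/p^i_t(z)<\infty$. Her claimed sum is now correct. Thus the state and the later reports have the law of the state and the later signals given $X_{1:t}=r_{1:t}$. It follows that each later $b_l$ has conditional mean $1$. All remaining actions have finite conditional second moments, and her expected reward is finite. Truthful reporting is therefore optimal.

*Approximation.* On the path, $r_t=x_t$ and $\mathbb E\,b_t=1$. Hence $|A_t-g_t|\le K\eta$ for $t\le T-2$, and $\mathbb E|A_{T-1}-g_{T-1}|^2=\eta^2(T-2)$. Take $\eta$ small. ∎

### B. Long Horizons with Finite Penalties

The penalty (9) costs almost nothing on the path, but has infinite expectation after a lie. We now show that long-run behavior remains arbitrary without such penalties.

**Theorem 3.** *Assume (A1), (A2) and (A4), and let $f:\mathbb R^n\to\mathbb R^{Nm}$ be Lipschitz. For all sufficiently large $T$, there is a pure PBE such that*
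$$\frac1T\sum_{t=1}^T\mathbb E|A_t-f(V)|^2\le KT^{-1/3}. \tag{11}$$
*Every one-period deviation has finite expected reward, and on-path actions grow at most linearly in the signals. If $m\ge n$, then on the path each action is affine in the player's private estimate, with coefficients that depend on the public history.*

*Proof.* Let $s=\lceil T^{2/3}\rceil$. Put $\chi(r)=(r;0)$ if $m\ge n$, and $\chi(r)=\iota(r)e_1$ otherwise. The plan is as follows.

- In periods $t<s$, everyone plays $0$.
- In period $s$, players $1$ and $2$ report $r^1$ and $r^2$ by playing $\chi(r^1)$ and $\chi(r^2)$. The others play $0$.
- In periods $s+1,\dots,T-6$, the profile is $f(r^1)$.
- In periods $T-5,\dots,T-2$, the profiles are $\sqrt{\beta_1}u_1$, $-\sqrt{\beta_1}u_1$, $\sqrt{\beta_2}u_2$ and $-\sqrt{\beta_2}u_2$. We call these the *penalty periods*.
- In period $T-1$ the profile is $0$, and in period $T$ it is given by Lemma 2.

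By (A4), we can choose $u_1,u_2\in\mathbb R^{Nm}$ so that the two vectors $\kappa_l=(2u_l'P^1u_l,\ 2u_l'P^2u_l)$ are linearly independent. Write $\kappa_1+\kappa_2=(\kappa^1,\kappa^2)$, which has positive entries. We will construct $\beta_1,\beta_2\ge0$ as functions of the reports.

*Step 1: the effect of a report.* Let $\{i,j\}=\{1,2\}$. Given $h^i_s$, both $V$ and the other player's report $r^j$ have mean $\hat v^i_s=E^i_sz^i_s$. Moreover $E^i_s=I+O(1/s)$.

We also have $E^k_T=I+O(s/T)$ for every $k$. So (3) tends to the invertible system $HL=G$, and its solution is bounded in $T$. Consequently $A_T=J_1r^i+U$, where $U$ does not depend on $r^i$ and $\mathbb E[U|h^i_s]=J_2\hat v^i_s$. The matrices $J_1,J_2$ depend on $i$ and are bounded in $T$. Define
$$\begin{aligned}\psi^i(r^1,r^2)={}&R^i(r^j,a_s)+(T-s-6)\big[R^i(r^j,f(r^1))-R^i(r^j,f(r^j))\big]\\&-(J_1r^i)'P^iJ_1r^i+2(J_1r^i)'(C^i-P^iJ_2)r^j ,\end{aligned}$$
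where $a_s=(\chi(r^1);\chi(r^2);0)$.

Her expected reward outside the penalty periods equals $\mathbb E[\psi^i|h^i_s]$ plus a term that does not depend on $r^i$. Indeed, in the terms that involve $r^i$, the state enters only linearly and is multiplied by a function of $r^i$ alone. It can therefore be replaced by $r^j$.

With $d=|r^1-r^2|$ and $\rho=1+|r^1|+|r^2|$, the Lipschitz property gives
$$|\psi^i|\le K(T\rho d+\rho^2). \tag{12}$$

*Step 2: the penalties.* For a constant $\theta$ with $1\le\theta\le\sqrt s$, let
$$S^i=s^{1/2}|r^j-E^i_sr^i|^2+\theta^2s^{-1/2}(1+|r^j|^2),\qquad S=s^{1/2}d^2+\theta^2s^{-1/2}(1+|r^1|^2).$$
Define $\beta_1,\beta_2$ by
$$\beta_1\kappa_1+\beta_2\kappa_2=\big(\psi^1+T\kappa^1S^1,\ \psi^2+T\kappa^2S^2\big). \tag{13}$$

We must check that they are nonnegative. The definition of $S$ gives $d\le s^{-1/4}\sqrt S$ and $\rho\le4s^{1/4}\sqrt S/\theta$. By (12), $|\psi^i|\le KTS/\theta$. By the triangle inequality,
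$$\big|\sqrt{S^i}-\sqrt S\big|\le Ks^{-3/4}\rho+\theta s^{-1/4}d\le K\theta s^{-1/2}\sqrt S.$$
Here $K$ does not depend on $\theta$. So, uniformly in the reports, the right side of (13) equals
$$TS\big(\kappa_1+\kappa_2+O(1/\theta+\theta s^{-1/2})\big).$$
Fix $\theta$ large, and then take $T$ large. We obtain $0\le\beta_l\le2TS$ for all reports.

*Step 3: incentives.* The terms linear in $v$ cancel over the four penalty periods. Player $i\in\{1,2\}$ therefore receives $4v'D^iv-\psi^i-T\kappa^iS^i$ from them. By Step 1, her total expected reward from reporting $r^i$ is a finite constant minus
$$T\kappa^is^{1/2}\,|E^i_s(z^i_s-r^i)|^2 .$$
Truthful reporting is optimal among the possible actions.

All planned actions grow at most linearly in the reports and the statistics $z^k_t$. Hence (7) holds at every history before $T$ with normal beliefs, and we deter impossible actions by Theorem 1. These deviations have finite value by (6).

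*Step 4: the error.* On the path, $\mathbb E|r^i-V|^2\le K/s$ and $\mathbb ES\le Ks^{-1/2}$. The periods in which $f(r^1)$ is played contribute $O(T/s)$ to the sum in (11). The penalty periods contribute $O(Ts^{-1/2})$, and the others contribute $O(s)$. The total is $O(T^{2/3})$. ∎

### C. Equilibria That Are Linear at Every History

One might hope to recover predictions by requiring strategies to be affine in the private estimates, also off the path. The next result shows that this requirement alone does not suffice.

**Theorem 4.** *Assume (A1), (A3), (A4) and $n=1$. Then the PBE of Theorem 3 can be chosen so that, at every history,*
$$a^i_t=L^i_t\,\mathbb E[V|h^i_t]+m^i_t,$$
*where $L^i_t$ and $m^i_t$ depend only on $a_{1:t-1}$.*

*Proof.* We keep the plan of Theorem 3 and change only the response to impossible actions.

*Periods $t\le T-2$.* Record impossible actions as possible ones, as at the start of this section, and keep normal beliefs. Let $b$ be the profile currently prescribed for period $T-1$, initially $0$.

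Suppose that player $i$ alone deviates, with actual profile $a_t$ and recorded profile $\bar a_t$. Since $C^i$ is a single column and $Nm\ge2$, there is $u\ne0$ with $u'C^i=0$. Replace $b$ by $\tilde b=b+\bar a_t-a_t+\alpha u$. The quantity
$$R^i(v,a_t)+R^i(v,\tilde b)-R^i(v,\bar a_t)-R^i(v,b)$$
does not depend on $v$, and it tends to $-\infty$ as $\alpha\to\infty$. Let $\alpha$ be the least positive integer that makes it negative. The impossible action is then worse than the recorded one. Possible actions do not change $b$, so the incentives to report truthfully are unaffected.

*Period $T-1$.* Suppose that player $i$ alone deviates. Put $\pi=\Pi^i_{T-1}$ and $\pi_j=k^j_T/Q^j$ for $j\ne i$, and take $0\le\kappa<\bar\kappa=\min_{j\ne i}\pi_j$. With $\hat v=\hat v^i_{T-1}$, let the others assign to her action the likelihood
$$\frac1{p(\hat v)}\exp\Big(\frac{\pi\kappa}{2(\pi+\kappa)}\hat v^2\Big).$$
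Completing the square shows that they reason as if $V$ had prior weight $\exp(\kappa v^2/2)$ and her estimate had conditional mean $(1+\kappa/\pi)V$. Their beliefs in period $T$ are proper Gaussians, because $\kappa<\bar\kappa$.

Put $\gamma_j=\pi_j/(\pi_j-\kappa)$ for $j\ne i$, and $\gamma_i=1+\kappa/\Pi^i_T$. The players' estimates are now $y^j=\gamma_jz^j_T$ for $j\ne i$, and $y^i=\hat v^i_T$. For all $k\ne j$ they satisfy $\mathbb E[Y^k|h^j_T]=\gamma_ky^j$. Thus $a^j_T=L^jy^j$ solves (2) if
$$H_{jj}L^j+\sum_{k\ne j}\gamma_kH_{jk}L^k=G_j\quad\text{for all }j. \tag{14}$$

In the unknowns $\gamma_kL^k$, the matrix of (14) is $H$ with its diagonal blocks replaced by $H_{jj}/\gamma_j$. It is symmetric, and it is positive definite at $\kappa=0$. As $\kappa\uparrow\bar\kappa$, it tends to a matrix with a zero diagonal block. By (A3), the same block row contains a nonzero block, so the limit has a negative eigenvalue. The matrix therefore becomes singular for the first time at some $\kappa^*\in(0,\bar\kappa)$.

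The set of solutions of (14) with $\kappa\le\kappa^*$ is unbounded. Indeed, if the solutions stay bounded as $\kappa\uparrow\kappa^*$, a limit point solves the singular system, and we may add any kernel vector to it. Fix a sequence of solutions $(\kappa,L)$ with $|L|\to\infty$.

Given $h^i_{T-1}$, each $Y^k$ has mean $\hat v$ times a factor that is at least one, and its variance is bounded away from zero. Hence $\mathbb E[|A_T|^2|h^i_{T-1}]\ge c|L|^2(1+\hat v^2)$. By (1), the deviation gives her at most $(K-c|L|^2)(1+\hat v^2)$. Complying satisfies (7), so we use the first member of the sequence for which $K-c|L|^2\le-M$. ∎

### D. A Controlled Moving State

Now let $V_1\sim N(0,\Sigma)$ and
$$v_{t+1}=\Phi v_t+\Psi a_t+w^0_t,\qquad x^i_t=v_t+w^i_t,$$
with rewards $R^i(v_t,a_t)$. The matrices $\Phi,\Psi$ are arbitrary, and the $W^0_t$ are independent, centered, nondegenerate Gaussian noises. The signal histories are no longer conditionally independent given the current state.

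Write $v_t=v^0_t+o_t$, where $v^0_t$ is the state under zero actions and $o_t$ is a public linear function of $a_{1:t-1}$. We subtract $o_t$ from the signals and keep the notation $x^i_t$. Targets are functions of these signals.

**Theorem 5.** *Assume (A1) and (A3), and suppose that each $R^i$ is negative definite in $(v,a)$. Then Theorem 2 holds for the moving state, with affine last actions on the path.*

*Proof.* *Step 1: reduction to the last period.* Let $N(\bar v,\Pi^{-1})$ be the Kalman prediction of $V^0_t$ computed from the past reports. Let $\bar v^i$ be the predicted mean when the true signals of player $i$ replace her reports. Define
$$z^i_t=x^i_t+Q^i\Pi(\bar v^i-\bar v).$$
Her belief about $V^0_t$ is that of an honest player with current signal $z^i_t$. Reporting $z^i_t$ makes the two predictions agree in the next period.

Under normal beliefs, the last period has an affine equilibrium. Indeed, (2) restricted to affine functions of $(z^j_{T-1},x^j_T)$ is a square linear system, and its kernel is trivial by the argument of Lemma 2.

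We now have $-K(|v|^2+|a|^2)\le R^i\le-c|a|^2$. Hence the proof of Theorem 2 applies once we can punish a deviation of player $i$ in period $T-1$. It suffices to find, under diffuse beliefs, solutions of (2) with
$$\mathbb E[|A_T|^2|h^i_{T-1}]\ge M(1+|y^i|^2) \tag{15}$$
for any given $M$. Here $y^i$ is her estimate of $V^0_{T-1}$ in period $T-1$.

*Step 2: the equations.* Put $y^j=z^j_{T-1}$ for $j\ne i$. Under diffuse beliefs, $V^0_{T-1}$ has a flat prior and $Y^j=V^0_{T-1}+\varepsilon^j$, with independent nondegenerate Gaussian errors. Let
$$\varrho^j=X^j_T-\Phi Y^j=W^0_{T-1}+W^j_T-\Phi\varepsilon^j .$$
In period $T$, player $j$ believes that the noises have their original law conditioned on $\varrho^j$. The vector $(\varepsilon,\varrho)$ is nondegenerate.

Substitute $a^j_T=F_j(\Phi y^j+o_T)+L^j\varrho^j$ into (2). The terms in $V^0_{T-1}$ and $o_T$ cancel. What remains is a square system for $L$, again with trivial kernel. This gives an affine solution.

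By a linear change of each player's action, assume $H_{jj}=I$. Fix a coordinate vector $e$. The functions $\exp(\zeta e'y^j)\,b^j(\varrho^j)$ solve the homogeneous version of (2) if $(I+\mathcal K(\zeta))b=0$, where
$$(\mathcal K(\zeta)b)^j=\sum_{k\ne j}H_{jk}\,\mathbb E\big[\exp(\zeta e'(\varepsilon^k-\varepsilon^j))\,b^k(\varrho^k)\,\big|\,\varrho^j\big]$$
acts on $\bigoplus_jL^2(\varrho^j;\mathbb C^m)$.

Multiply each $b^j$ by the square root of the density of $\varrho^j$. Block $(j,k)$ then becomes an integral operator on $L^2(\mathbb R^n)$, whose kernel is a constant matrix times
$$\exp\big(\omega\zeta^2+\zeta\,\ell(x,y)-q(x,y)\big). \tag{16}$$
Here $\ell$ is the conditional mean and $2\omega>0$ the conditional variance of $e'(\varepsilon^k-\varepsilon^j)$ given $(\varrho^j,\varrho^k)=(x,y)$. The quadratic form $q$ is positive definite, because the canonical correlations of $\varrho^j$ and $\varrho^k$ are less than one.

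*Step 3: a nontrivial kernel.* We use these facts about trace class operators [21, Ch. 3]. The determinant $\det(I+\mathcal K)$ is the product of $1+\nu$ over the eigenvalues $\nu$ of $\mathcal K$, and it vanishes exactly when $I+\mathcal K$ has a nontrivial kernel. It is continuous in trace norm and analytic along analytic families. Its modulus is at most $\prod_l(1+s_l)$, where $s_l$ are the singular values of $\mathcal K$.

Expand the exponential of the mixed term of $q$ in its Taylor series. The terms of degree at most $d$ give an operator of rank at most $K(d+1)^n$. For $\theta>1$, the remainder of the series of $\exp(u)$ is at most $\theta^{-d}\exp(\theta|u|)$. If $\theta$ is close to one, $q$ stays positive definite when its mixed term is multiplied by $\pm\theta$. The remainder operator therefore has Hilbert–Schmidt norm at most $\theta^{-d}\exp(K(1+|\zeta|^2))$.

It follows that $\mathcal K(\zeta)$ is an entire family of trace class operators, with
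$$s_l\le\exp\big(K(1+|\zeta|^2)-c\,l^{1/n}\big).$$
So $\Delta(\zeta)=\det(I+\mathcal K(\zeta))$ is entire and satisfies $\log|\Delta(\zeta)|\le K(1+|\zeta|)^{2n+2}$.

For imaginary $\zeta$, the factor $\exp(\zeta\ell)$ in (16) acts by unitary multiplications, while $\exp(\omega\zeta^2)\to0$ as $|\zeta|\to\infty$. Hence $\Delta\to1$ at both ends of the imaginary axis.

By (A3), $\mathcal K(0)$ is self-adjoint and nonzero. Its trace is zero, and $I+\mathcal K(0)$ is positive definite by (A1). Therefore
$$\log\Delta(0)=\sum\log(1+\nu)<\sum\nu=0 .$$
By (H), $\Delta$ has infinitely many zeros. Only finitely many are imaginary, so there is a zero with $\operatorname{Re}\zeta\ne0$.

*Step 4: the punishment.* Let $b$ be a kernel element at this zero. Then $b(-\,\cdot)$ is one at $-\zeta$, and $\bar b$ is one at $\bar\zeta$. If $\zeta$ is real, take $b$ real. Collecting the exponents $\pm\zeta e$ and $\pm\bar\zeta e$ over all coordinates gives a real homogeneous solution
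$$\phi^j=\sum_{\lambda\in\mathcal L}\exp(\lambda'y^j)\,b^j_\lambda(\varrho^j).$$

The equation $b=-\mathcal Kb$ selects a continuous version of $b$ for which it holds everywhere. By (16) and the Cauchy–Schwarz inequality, $|b^j|^2$ times the density of $\varrho^j$ has Gaussian decay. Thus the $\phi^k$ have finite conditional second moments, both in period $T$ and given $h^i_{T-1}$.

Given $h^i_{T-1}$, we have $\phi=\sum_\lambda\exp(\lambda'y^i)\Xi_\lambda$, where
$$\Xi_\lambda=\big(\exp(\lambda'(\varepsilon^k-\varepsilon^i))\,b^k_\lambda(\varrho^k)\big)_k.$$
For $k\ne i$, the difference $\varepsilon^k-\varepsilon^i$ is nondegenerate given $\varrho$. No $b_\lambda$ is supported on block $i$ alone. So the $\Xi_\lambda$ are linearly independent, as in Lemma 3, and $\mathbb E[|\phi|^2|h^i_{T-1}]\ge c(1+|y^i|^2)$. Adding a large multiple of $\phi$ to the affine solution gives (15). The multiple can be chosen continuously in $M$ and $o_T$. ∎

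## VI. What Equilibrium Does Restrict

We return to the static state. In this section an *equilibrium* is any Nash equilibrium with finite expected rewards, possibly randomized and nonlinear.

**Theorem 6.** *Assume (A1).*

*(a) Every equilibrium satisfies $\mathbb E|A_T-FV|^2\le K/T$.*

*(b) If $G\ne0$ and $T\ge2$, there are linear functions $g^i(x^i_{T-1})$ such that $\mathbb E|A_{T-1}-g|^2$ is bounded away from zero over all equilibria.*

*(c) Suppose instead that the state consists of independent, centered, nondegenerate Gaussian types $V^i$, that $x^i_t=v^i+w^i_t$, and that the rewards are $R^i(v^i,a)$. If $C^i\ne0$ and $f(v)=-C^iv^i$, then the left side of (11) does not tend to zero along any sequence of equilibria.*

*Proof.* Represent randomization by independent private uniform variables. By (1), equilibrium actions are square integrable.

(a) Let $\mathcal P$ be the operator that conditions the $i$th block of a random profile on player $i$'s final information, including her randomization. Optimality in period $T$ gives
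$$A_T=\mathcal PA_T,\qquad \mathcal P(HA_T-GV)=0.$$
Put $B=\mathcal P(FV)$. In $L^2$,
$$c\|A_T-B\|^2\le\langle A_T-B,H(A_T-B)\rangle=\langle A_T-B,H(FV-B)\rangle .$$
Hence $\|A_T-FV\|\le K\|FV-B\|$. Each player has $T$ signals of her own, so $\|FV-B\|^2\le K/T$.

(b) We first improve the integrability of $A_T$. For small $\delta>0$, the matrix $I-\delta H$ has norm less than one, and
$$A_T=\mathcal P(I-\delta H)A_T+\delta\mathcal PGV .$$
For $p\ge2$, the norm of $\mathcal P$ on $L^p$ is at most $(Nm)^{1/2-1/p}$. So the Neumann series for $A_T$ converges in $L^p$ for some $p>2$. This gives $\|A_T\|_p\le K$ in all equilibria.

Choose $i$ with $G_i\ne0$. Write $X=X^i_{T-1}$ and $\gamma(X)=G_i\mathbb E[V|X]$, a nonzero linear function. For $\lambda>0$, let $g^i=-\lambda\gamma(X)$ and $g^j=0$ for $j\ne i$. Suppose that $A_{T-1}\to g$ in $L^2$ along a sequence of equilibria.

Let $\tilde A^i$ be the action that player $i$ would take in period $T-1$ if $X$ were replaced by $-X$. This reflection changes the law of the primitive variables by the density $\ell=\exp(-2X'\Lambda^iV)$. Hence $\tilde A^i\to-g^i$ in probability. Fix $M>\lambda\max_{|x|\le1}|\gamma(x)|$, and let
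$$\mathcal E=\{|X|\le1,\ |A^i_{T-1}|\le M,\ |\tilde A^i|\le M\}.$$
This event is known to her and is invariant under the reflection. Consider the deviation in which, on $\mathcal E$, she plays the last two periods as if she had observed $-X$.

Her gain in period $T-1$ converges to $4\lambda\,\mathbb E[\mathbf 1_{|X|\le1}|\gamma(X)|^2]$. The change in her last reward is $\mathbb E[\mathbf 1_{\mathcal E}(\ell-1)R^i(V,A_T)]$. On $\mathcal E$ we have $\ell\le\exp(K|V|)$. By Hölder's inequality and the $L^p$ bound, this change is bounded independently of $\lambda$ and of the equilibrium. For large $\lambda$ the deviation is eventually profitable, which is a contradiction.

(c) Player $i$ can play as if all her signals had the opposite sign. By independence and symmetry, this gives her $\sum_t\mathbb E R^i(-V^i,A_t)$. Every equilibrium therefore satisfies $\sum_t\mathbb E[A_t'C^iV^i]\ge0$. If the left side of (11) tended to zero, this sum divided by $T$ would tend to $-\mathbb E|C^iV^i|^2<0$. ∎

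Theorems 2 and 6 together determine the unavoidable cost of strategic behavior. Let $R$ be any convex combination of the rewards $R^i$. Let $W^*_T$ be the optimal value of $\sum_t\mathbb ER(V,A_t)$ for a team whose members share all signals with a one-period delay. Let $W_T$ be the supremum of the same sum over all PBE.

**Corollary 1.** *Under (A1) and (A2),*
$$\lim_{T\to\infty}(W^*_T-W_T)=\mathbb E\big[\max_aR(V,a)-R(V,FV)\big].$$

*Proof.* The team's information does not depend on its actions. So $W^*_T=\sum_{t\le T}J_t$, where $J_t$ is its optimal value in period $t$. Since the state is learned, $J_t\to\mathbb E\max_aR(V,a)$.

In any equilibrium, period $t$ yields at most $J_t$. By Theorem 6(a), period $T$ yields $\mathbb ER(V,FV)+o(1)$, uniformly over equilibria. This proves one inequality.

For the other, apply Theorem 2 to a target that is nearly optimal for the team in periods $t\le T-2$, and optimal given $x_{1:T-2}$ in period $T-1$. The value of that period is $J_{T-1}-o(1)$, and the total loss in the earlier periods is arbitrarily small. ∎

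## VII. Conclusion

We studied the set of all PBE of finite-horizon LQG games with dependent types. Under joint concavity, monotonicity and a generic interaction condition, equilibrium play is dense among square-integrable pure behaviors until two periods before the end. Selfish players can then attain the team optimum up to the inefficiency of one stage, asymptotically in the horizon. They can also sustain arbitrarily poor behavior. Sharp predictions in this model must therefore come from further restrictions, such as the public summaries used in [1]. Theorem 4 shows that linearity in the private estimates is not enough by itself.

It remains open which outcomes survive when actions are observed with noise, when off-path beliefs must come from a proper common prior, or when rewards are concave only in a player's own action.
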